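# Counts Never Separate: Conditional Independence in Discrete Nonparanormal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the counts of entities in a set of documents, a nonparanormal graphical model is meant to tell direct connections from indirect ones. For example, if "insulin" and "retinopathy" are linked only through "diabetes", their counts should be independent once the count of "diabetes" is known. This holds for continuous data, and discreteness is known to be able to spoil it. In this work, we determine all conditional independences of the model for count data. For every positive definite correlation matrix and all unbounded count margins, two groups of entities are independent given a third if and only if the entities involved split into two marginally independent blocks, one containing each group. There are no exceptional parameters, and the classification extends to conditioning variables with arbitrary margins. We deduce that sparse, connected count models lie at relative entropy linear in the dimension from every Markov random field of bounded degree. For binary data, we show that marginal independence accounts for every polynomial constraint of the model. Finally, conditional dependence still decays with distance in the latent network, and we find the sharp exponential rate.

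**Keywords:** Gaussian copulas, count data, conditional independence, faithfulness

## 1 Introduction

An entity network is useful because of its missing links, which say that an association is explained by other entities. To build such networks from text, Yang et al. [22] propose SetEvolve, an evolving nonparanormal model for discrete entity occurrences. Their case for preferring it to co-occurrence rests on a proposition: a zero in the precision matrix makes the two observed entities conditionally independent. The proof is referred to [16], which treats continuous data. The same interpretation is at stake whenever a Gaussian copula graph is fitted to discrete observations. We therefore ask which conditional independences the observations actually have.

**Related work.** For continuous margins, observed and latent conditional independences coincide [16]. For discrete margins, the latent network can be estimated [6, 9, 12], but its meaning for the observations has remained a caveat. Dobra and Lenkoski [6] note that discreteness might add dependences, which they regard as secondary, and that the observations might also have independences absent from the latent graph.

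The closest exact results we know are two special cases. Sun et al. [21, Theorem 2.1] show that discretizing the middle variable of a three-variable Gaussian chain destroys its Markov property. Slud [20] shows that a dependent stationary Gaussian sequence, clipped to two levels, is not a Markov chain of any order.

Graphical descriptions of *all* independences usually hold only for almost all parameters, as for Gaussian covariance graphs [18]. Results for all parameters rely on structure that prevents cancellation, such as trees [17] or total positivity [8].

**Present work.** We answer the question for counts, with no restriction on the graph, the signs or the strength of the correlations.

- **Classification (Theorem 1).** Counts have no conditional independences except those forced by marginal independence. Their conditional independence graph is therefore complete on every component of the latent network.
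- **Polynomial constraints (Theorem 2).** For every correlation matrix, the orthant probabilities of connected sets are algebraically independent functions of the thresholds. No other polynomial identity can take the place of conditional independence in binary data.
- **Uniform separation (Theorem 3).** A sparse, connected count model on $m$ entities is at relative entropy at least $cm$ from every Markov random field of bounded degree.
- **Decay (Theorem 4).** For all margins, conditional dependence decays exponentially with latent distance. The sharp rate equals the worst-case rate for unconditional correlation.

The classification faces two difficulties: 1) paths of opposite signs can cancel, and sometimes do so exactly; 2) counts give equations only on a discrete grid of thresholds.

For the first, we construct operators that extract individual faces from a Gaussian box probability, and we use them to follow a single path. For the second, we bound the number of zeros of combinations of box probabilities. The bound also covers finite margins with sufficiently many levels. Some condition on the levels is necessary, as a binary example in Section 3 shows.

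## 2 Face Pinning

### 2.1 Overview

We fix a position on the evolving dimension and omit it from the notation. A function of a discrete vector cannot be Gaussian, so we read the model of [22] in the standard latent sense [6, 12]:
$$
Z\sim N(0,\Sigma),\qquad Y_k=h_k(Z_k),\quad k=1,\dots,m. \tag{1}
$$
Here $\Sigma$ is a positive definite correlation matrix, $\Theta=\Sigma^{-1}$, and each $h_k$ is nondecreasing and nonconstant.

The graph of a symmetric matrix joins $k\ne l$ when the $(k,l)$ entry is nonzero. We call the graph of $\Theta$ the *latent network*, and the graph of $\Sigma$ the *correlation network*. We use two standard facts. The graphs of a positive definite matrix and of its inverse have the same components. Conditioning a Gaussian vector on some coordinates deletes them from the graph of its precision matrix.

An *atom* of entity $k$ is a level set of $h_k$ with nonempty interior. It is an interval with at least one finite endpoint. An entity is *tied* if it has an atom, and *continuous* otherwise.

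A *cut* of $k$ is a finite number $t=\Phi^{-1}(P(Y_k\le y))$. The event $\{Z_k\le t\}$ then equals $\{Y_k\le y\}$ almost surely. A *count* is an unbounded variable with values in $\{0,1,2,\dots\}$, such as a Poisson or negative binomial variable. Counts are tied and have infinitely many cuts. Throughout,
$$L(s)=3^{3s+4}.$$

### 2.2 Boundary Term Identification

A *box* is a product of intervals with nonempty interiors, possibly unbounded. A *profile* is a function
$$f(x)=P(W+x\beta\in B),\qquad x\in\mathbb R,$$
where $W$ is a nondegenerate Gaussian vector in some $\mathbb R^r$, with any mean, $\beta\in\mathbb R^r$, and $B$ is a box. For $r=0$ we set $f=1$. Profiles are positive and real analytic. A product of profiles is a profile, as one sees by taking independent vectors. Their real linear span $\mathcal P$ is thus an algebra.

A *pin* is a pair $(k,t)$, where $t$ is a finite endpoint of $B_k$. Let $f_{k,t}(x)$ be the probability that the other coordinates lie in their intervals, given $W_k+x\beta_k=t$. This is a profile of dimension $r-1$.

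Let $W_k$ have mean $\mu_k$, variance $\sigma_k^2$ and density $p_k$. If the *slope* $\beta_k$ is nonzero, the *letter* of the pin is
$$g_{k,t}(x)=|\beta_k|\,p_k(t-x\beta_k).$$
As a function of $x$, this is the normal density with mean $(t-\mu_k)/\beta_k$ and variance $\sigma_k^2/\beta_k^2$. Pins of slope zero have no letter. Differentiating the limits of integration gives
$$
f'=\sum_{(k,t):\,\beta_k\ne0}\pm\, g_{k,t}\,f_{k,t}. \tag{2}
$$

Such recurrences are used to compute orthant probabilities [15]. We need to know that the terms with different letters can be recovered from their sum. The proof combines Liouville's argument for the error function with the standard independence argument for iterated integrals [2, 5].

**Lemma 1.** *Suppose $\sum_g g f_g=0$, where the sum is over finitely many distinct normal densities and $f_g\in\mathcal P$. Then every $f_g=0$.*

*Proof.* Let $\mathcal R$ be the ring of finite sums $\sum_\psi p_\psi e^{\psi}$, where the $p_\psi$ are real polynomials and $\psi(x)=c_2x^2+c_1x$. This representation is unique, by comparison of growth at $+\infty$. Let $\mathbb F$ be the fraction field of $\mathcal R$. It is closed under differentiation.

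*Step 1: no nontrivial real combination $\sum c_g g$ has a primitive in $\mathbb F$.* Suppose $a/b$ is one, with $a,b\in\mathcal R$. Then
$$a'b-ab'=b^2\sum c_g g.$$
Order the exponents lexicographically by $(-c_2,c_1)$. This order respects addition, and distinct normal densities have distinct positive exponents. Let the leading terms of $a$, $b$ and $\sum c_gg$ be $p_ae^{\psi_a}$, $p_be^{\psi_b}$ and $ce^{\psi}$.

The right side has leading term $cp_b^2e^{2\psi_b+\psi}$. All exponents on the left are at most $\psi_a+\psi_b$, so $\psi_a>\psi_b$. With $R=p_a/p_b$, the coefficient of $e^{\psi_a+\psi_b}$ on the left is $p_b^2\,(R'+(\psi_a-\psi_b)'R)$. It is nonzero because $Re^{\psi_a-\psi_b}$ is not constant. Hence $\psi_a-\psi_b=\psi$ and
$$R'+\psi'R=c.$$
A complex pole of $R$ would be a pole of the left side, so $R$ is a polynomial. But then the left side has degree $\deg R+1$, a contradiction.

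*Step 2: iterated integrals are linearly independent over $\mathbb F$.* For words $w$ in normal densities, define $J_\emptyset=1$ and $J_{gw}(x)=\int_0^xgJ_w$. Suppose there is a nontrivial relation $\sum u_wJ_w=0$ with $u_w\in\mathbb F$. Choose one whose greatest word length $r$ is minimal and, subject to this, with the fewest words of length $r$. Then $r\ge1$, and we may assume $u_{g_0w_0}=1$ for some word $g_0w_0$ of length $r$. Differentiation gives
$$\sum_w\Big(u_w'+\sum_g g\,u_{gw}\Big)J_w=0.$$
This relation has fewer words of length $r$, so it is trivial. Thus $u_w$ is constant for $|w|=r$, and $u_{w_0}'=-\sum_g u_{gw_0}\,g$. This contradicts Step 1.

*Step 3.* By (2) and induction on dimension, $f_g=\sum_w c_{g,w}J_w$ with real coefficients. Step 2 gives $\sum_gc_{g,w}\,g=0$ for every $w$, so all $c_{g,w}$ vanish. ∎

By Lemma 1, the expansion
$$f'=\sum_g g\,D_gf$$
defines linear operators $D_g:\mathcal P\to\mathcal P$. Its uniqueness also gives the Leibniz rule, so each $D_g$ is a derivation. Iterating (2), we obtain for any profile
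$$
D_{g_r}\cdots D_{g_1}f=\sum\pm f_{k_1,t_1;\dots;k_r,t_r}. \tag{3}
$$
The sum is over sequences of pins whose successive letters are $g_1,\dots,g_r$. Each letter is computed conditionally on the earlier pins. This construction is a Gaussian analogue of the symbol of a polylogarithm [10].

We next bound zeros, using Rolle's theorem in the spirit of [14]. A *face* of a box is obtained by pinning some of its coordinates, possibly none.

**Lemma 2.** *If a linear combination of profiles is not identically zero, and their boxes have $N$ faces in total, then it has at most $2N^3$ real zeros.*

*Proof.* Number the faces in order of nondecreasing dimension. For face $a$, let $u_a(x)$ be the joint density of its pinned coordinates at their pinned values, times the conditional profile of the other coordinates. The first factor is the exponential of a polynomial of degree at most two. Applying (2) to the second factor gives
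$$u_a'=\alpha_au_a+\sum_{b<a}c_{ab}u_b,$$
with affine functions $\alpha_a$ and constants $c_{ab}$.

For a vector $p$ of rational functions, we therefore have $\langle p,u\rangle'=\langle\nabla p,u\rangle$, where
$$(\nabla p)_b=p_b'+\alpha_bp_b+\sum_{a>b}c_{ab}p_a.$$
The given function is $f_0=\langle p^0,u\rangle$ for a constant vector $p^0$.

Suppose $f_k=\langle p^k,u\rangle\not\equiv0$, where $p^k$ has coprime polynomial entries of maximum degree $n_k$. Let $\pi$ be its last nonzero entry, at index $a_k$. Put
$$\tilde p=\pi\nabla p^k-(\pi'+\alpha_{a_k}\pi)p^k.$$
This vector vanishes at all indices from $a_k$ on, and its degree is at most $2n_k+1$. If $A'=\alpha_{a_k}$, then
$$\langle\tilde p,u\rangle=\pi^2e^{A}\,(e^{-A}f_k/\pi)'.$$
If this function is identically zero, then $f_k$ is a multiple of $\pi e^A$ and has at most $n_k$ zeros. In that case we stop.

Otherwise, let $p^{k+1}$ be $\tilde p$ divided by the gcd of its entries. The polynomial $\pi$ has at most $n_k$ zeros, which leave at most $n_k+1$ intervals. The gcd has at most $2n_k+1$ zeros. Rolle's theorem on each interval gives
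$$\#\{f_k=0\}\le 4n_k+2+\#\{f_{k+1}=0\}.$$
Since $a_0>a_1>\cdots$, the process stops at some $k\le N-1$.

It remains to bound $n_k$. The vectors $p^0,\dots,p^k$ are triangular, and they lie in the span $V_k$ of $p^0,\nabla p^0,\dots,\nabla^kp^0$ over $\mathbb R(x)$. They therefore form a basis of $V_k$. Up to a factor, $p^k$ is the only vector in $V_k$ that vanishes at $a_0,\dots,a_{k-1}$.

Consider the matrix with rows $\nabla^lp^0$, $0\le l\le k$. Its minors on the columns $a_0,\dots,a_{k-1},b$, indexed by $b$, form such a vector, and this vector is nonzero at $b=a_k$. By coprimality it is a polynomial multiple of $p^k$. Since $\nabla^lp^0$ has degree at most $l$, we get $n_k\le k(k+1)/2$. The number of zeros is thus at most $\sum_{k<N}(2k(k+1)+2)\le2N^3$. ∎

### 2.3 Dependence Certificate Construction

Let $X$ be a nondegenerate Gaussian vector indexed by $T\cup\{i,j\}$, where $i,j\notin T$ and $|T|\le s$. For a box $B\subseteq\mathbb R^T$, we also write $B$ for the event $\{X_T\in B\}$. Define the profiles
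$$f_B(x)=P(B\mid X_i=x),\qquad f_{B,y}(x)=P(X_j\le y,\,B\mid X_i=x),$$
and set
$$\Delta_B(x,y)=P(X_i\le x,X_j\le y,B)\,P(B)-P(X_i\le x,B)\,P(X_j\le y,B).$$
Conditional independence given $B$ makes $\Delta_B$ vanish at all pairs of cuts.

**Lemma 3.** *If $\Delta_B$ vanishes on a product of two sets of size $L(s)$, then $f_{B,y}$ is a constant multiple of $f_B$ for every real $y$.*

*Proof.* The derivative $\partial_x\Delta_B$ is the density of $X_i$ times
$$
P(B)\,f_{B,y}(x)-P(X_j\le y,B)\,f_B(x). \tag{4}
$$
The two boxes involved have at most $2\cdot3^s+3^s=3^{s+1}$ faces. For $y$ in the grid, Rolle's theorem gives (4) at least $L(s)-1>2\cdot3^{3s+3}$ zeros. By Lemma 2 it vanishes identically, so $\Delta_B(\cdot,y)=0$.

Now fix any real $x$ and repeat the argument with $i$ and $j$ exchanged. This gives $\Delta_B\equiv0$, so (4) vanishes for all $x$ and $y$. ∎

A connecting path forces the opposite behavior.

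**Proposition 1.** *Let $i=v_0,v_1,\dots,v_{r+1}=j$ be a shortest path in the graph of $\operatorname{Cov}(X)$. For $1\le a\le r$, fix an interval $B_{v_a}$ with a finite endpoint $t_a$. Then each $l\in T$ off the path has a set $E_l\subset\mathbb R$, with $|E_l|\le r$, such that:*

1. *if no off-path interval $B_l$ has an endpoint in $E_l$, the functions $f_{B,y}$, $y\in\mathbb R$, span an infinite-dimensional space;*
2. *$E_l$ is empty if $l$ separates $i$ from $j$ in the graph of $\operatorname{Cov}(X)^{-1}$.*

*Proof.* At *stage $a$*, for $1\le a\le r+1$, we condition on $X_i=x$ and on $X_{v_b}=t_b$ for $1\le b<a$. The slope of a coordinate is the coefficient of $x$ in its conditional mean.

A shortest path has no chords. Hence the covariance matrix of $(X_{v_0},\dots,X_{v_a})$ is tridiagonal, with nonzero entries next to the diagonal. The corner entry of its inverse is, up to sign, the product of these entries divided by the determinant. So $v_a$ has nonzero slope at stage $a$. Each later vertex of the path is uncorrelated with $v_0,\dots,v_{a-1}$, and has slope zero.

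For $a\le r$, let $g_a$ be the letter of $(v_a,t_a)$ at stage $a$. Let $E_l$ consist of those $t$ for which $(l,t)$ would have letter $g_a$ at stage $a$, for some $a\le r$. For a fixed coordinate and stage, different values of $t$ give letters with different means. Thus $|E_l|\le r$.

*Part 1.* At each stage $a\le r$, the only pin with letter $g_a$ is $(v_a,t_a)$. By (3),
$$D_{g_r}\cdots D_{g_1}f_{B,y}=\pm f_y^*,$$
where $f_y^*$ is the conditional profile at stage $r+1$.

At that stage the pin $(j,y)$ has a letter $g^y$, and these letters are distinct for distinct $y$. The other pins have finitely many letters, none depending on $y$. Discard the finitely many $y$ for which $g^y$ is one of them. For the remaining values, $D_{g^y}f^*_{y'}$ is zero if $y'\ne y$, and is a signed profile, hence nonzero, if $y'=y$. The corresponding $f_{B,y}$ are linearly independent.

*Part 2.* Let $U$ be the component of $i$ after $l$ is deleted from the precision graph. For $u\in U$ and $w\notin U\cup\{l\}$,
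$$
\operatorname{Cov}(X_u,X_w)=\operatorname{Cov}(X_u,X_l)\operatorname{Cov}(X_l,X_w)/\operatorname{Var}(X_l). \tag{5}
$$
So any path edge that leaves $U$ has both ends correlated with $l$.

Let $v_e$ be the first path vertex correlated with $l$. Then $v_0,\dots,v_e\in U$. Let $v_c$ be the last path vertex in $U$. The vertex $v_{c+1}$ is correlated with $l$, and hence with $v_e$ by (5). As there are no chords, $c=e$.

At stages $a\le e$, the slope of $l$ is zero. At stages $a>e$, we have $v_a\notin U$, so $l$ separates $i$ from $v_a$. Write $\rho$ for correlations given $X_{v_1},\dots,X_{v_{a-1}}$. Then $\rho_{iv_a}=\rho_{il}\rho_{lv_a}$, and so $0<|\rho_{iv_a}|<|\rho_{il}|$.

At stage $a$, every letter of a coordinate $k$ has variance
$$\operatorname{Var}(X_i\mid X_{v_1},\dots,X_{v_{a-1}})\,(\rho_{ik}^{-2}-1).$$
Therefore no letter of $l$ equals $g_a$. ∎

### 2.4 Theoretical Analysis

We now prove the classification. The margins in the conditioning set are arbitrary: they may be binary, ordinal, counts, zero-inflated or continuous.

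**Theorem 1.** *In model (1), let $A,A',S$ be disjoint sets of entities, and let $S^\circ$ be the continuous entities in $S$. Suppose every entity in $A\cup A'$ has at least $L(|S|)$ cuts. Then*
$$Y_A\perp\!\!\!\perp Y_{A'}\mid Y_S$$
*if and only if the graph of $\operatorname{Cov}(Z\mid Z_{S^\circ})$ has no path from $A$ to $A'$ with all interior vertices in $S\setminus S^\circ$.*

*In particular, if all entities are counts, this independence holds if and only if there is a partition $S=S_1\cup S_2$ with $Y_{A\cup S_1}\perp\!\!\!\perp Y_{A'\cup S_2}$.*

*Proof.* Suppose there is no such path. Restrict the graph to $A\cup A'\cup(S\setminus S^\circ)$. Its components are independent given $Z_{S^\circ}$, and none meets both $A$ and $A'$. Observing $Y_{S^\circ}$ is equivalent to observing $Z_{S^\circ}$. Each remaining observation in $Y_S$ concerns a single component, so the components stay independent.

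Conversely, suppose such a path joins $i\in A$ to $j\in A'$, and yet $Y_i\perp\!\!\!\perp Y_j\mid Y_S$. Let $G$ be the precision graph of $Z_{S\cup\{i,j\}}$. Then $i$ and $j$ are connected in $G-S^\circ$.

Call a tied entity *finite* if finitely many atoms cover $\mathbb R$ up to a null set, *infinite* if it has infinitely many atoms, and *mixed* otherwise. For a continuous or mixed entity $k$, the complement $U_k$ of its atoms has positive measure. On $\{Z_k\in U_k\}$, the value of $Y_k$ reveals $Z_k$.

Starting from $C=S^\circ$, add mixed entities of $S$ to $C$ for as long as this can be done with $i$ and $j$ still connected in $G-C$. Put $T=S\setminus C$. Every mixed entity in $T$ now separates $i$ from $j$ in $G-C$.

Let $X$ have the law of $Z_{T\cup\{i,j\}}$ given $Z_C=z$. Its precision graph is $G-C$. Call a product of atoms over $T$ a *cell*, and fix $L(|S|)$ cuts for each of $i$ and $j$.

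There are countably many cells. The assumed independence therefore implies that, for almost every $z\in\prod_{k\in C}U_k$, the function $\Delta_{B'}$ vanishes on this grid for every cell $B'$. Fix such a $z$. By Lemma 3,
$$
f_{B',y}\in\mathbb R\,f_{B'}\quad\text{for every cell }B'\text{ and every }y. \tag{6}
$$

Take a shortest path from $i$ to $j$ in the graph of $\operatorname{Cov}(X)$, and choose any atom at each interior vertex. For $l\in T$ off the path, choose $B_l$ as follows.

- If $l$ is finite, take $B_l=\mathbb R$.
- If $l$ is infinite, take an atom with no endpoint in $E_l$. A number is an endpoint of at most two atoms, so any $2|S|+1$ atoms include a suitable one.
- If $l$ is mixed, take any atom. Here $E_l$ is empty.

Up to a null set, the resulting box $B$ is a finite disjoint union of cells. By (6), all the $f_{B,y}$ lie in one finite-dimensional space. This contradicts Proposition 1.

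For counts, $S^\circ$ is empty. Grouping the components in the first paragraph gives the partition, and any such partition implies the conditional independence. ∎

One might hope that a missing latent link leaves some other identity, such as a vanishing minor or a zero in a generalized inverse covariance. To examine this, dichotomize $Z$ at thresholds $\tau\in\mathbb R^m$, and write
$$q_A(\tau)=P(Z_k\le\tau_k\text{ for all }k\in A).$$
Let $\mathcal C$ be the family of nonempty sets that induce connected subgraphs of the correlation network. Each $q_A$ is the product of the corresponding probabilities for the components of $A$. These factorizations define the binary marginal independence model of Drton and Richardson [7].

By inclusion–exclusion, any polynomial in the $2^m$ cell probabilities becomes a polynomial in $(q_A)_{A\in\mathcal C}$. If it becomes the zero polynomial, the constraint already follows from marginal independence. The next theorem shows that there are no other constraints.

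**Theorem 2.** *For every $\Sigma$, every $\tau$, and every $v$ outside finitely many hyperplanes depending on $\Sigma$, the functions $x\mapsto q_A(\tau+xv)$, $A\in\mathcal C$, are algebraically independent over $\mathbb R$. Consequently, a nonzero polynomial in $(q_A)_{A\in\mathcal C}$:*

1. *vanishes at only finitely many points of each such line;*
2. *vanishes only on a Lebesgue null set of thresholds;*
3. *cannot vanish for all dichotomizations of a given vector of counts satisfying (1).*

*Proof.* For $k\notin K$, let $\ell_{k|K}$ be the linear form such that $\ell_{k|K}(Z)$ is the standardized residual of $Z_k$ regressed on $Z_K$. Even up to sign, this form determines $k$. Indeed, $k$ is the only index in its support whose coordinate is correlated with the residual.

Choose $v$ so that $\ell(v)\ne0$ for all these forms, and $|\ell(v)|\ne|\ell'(v)|$ whenever $\ell\ne\pm\ell'$. The function $q_A(\tau+xv)$ is a profile. After the coordinates in $K$ are pinned, coordinate $k$ has letter
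$$|\ell(v)|\,\varphi\big(\ell(\tau)+x\ell(v)\big),\qquad\ell=\ell_{k|K},$$
where $\varphi$ is the standard normal density. The letter thus determines $\pm\ell$, and hence $k$.

Order each $A\in\mathcal C$ as $k_1,\dots,k_r$, with every vertex after the first correlated with an earlier one. Let $g_a$ be the letter of $\ell_{k_a|\{k_1,\dots,k_{a-1}\}}$. For $a\ge2$ this form involves at least two coordinates, whereas the form of a first pin involves only one. So $D_{g_a}q_{A'}=0$ for all $A'$ and all $a\ge2$.

The iterated commutator
$$\mathcal D_A=[D_{g_r},[\dots,[D_{g_2},D_{g_1}]\dots]]$$
is a derivation of $\mathcal P$. For $r=1$ it is just $D_{g_1}$. The only term of its expansion in which $D_{g_1}$ acts first is $D_{g_r}\cdots D_{g_1}$, and all other terms annihilate every $q_{A'}$. By (3),
$$\mathcal D_Aq_{A'}=0\ \text{ if }A\not\subseteq A',\qquad \mathcal D_Aq_A=\pm1.$$

Suppose $R(q)=0$ along the line, with $R$ a nonzero polynomial of minimal degree. Applying $\mathcal D_A$ gives
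$$\sum_{A'\in\mathcal C,\ A'\supseteq A}\frac{\partial R}{\partial q_{A'}}(q)\,\mathcal D_Aq_{A'}=0.$$
Downward induction on $A$ shows that every partial derivative of $R$ vanishes along the line. By minimality they are all zero polynomials. So $R$ is a nonzero constant, a contradiction.

Part 1 now follows from Lemma 2, and part 2 from analyticity. For part 3, note that $R(q)$ belongs to $\mathcal P$ as a function of any single threshold. If it vanishes on a product of $m$ infinite sets, then Lemma 2, applied to one coordinate at a time, shows that it vanishes everywhere. ∎

Because Theorem 1 has no exceptional parameters, compactness turns it into a uniform bound. We call a law a *Markov random field* on a graph if each variable is independent of its non-neighbors given its neighbors.

**Theorem 3.** *Fix integers $d,s\ge1$ and numbers $\Lambda,\kappa,\eta>0$. Assume that:*

- *$\Theta\preceq\Lambda I$, and its nonzero off-diagonal entries have magnitude at least $\kappa$;*
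- *the latent network has maximum degree at most $d$, and each component has at least $s+2$ entities;*
- *each $Y_k$ has values in $\{0,1,\dots\}$ and takes each of $0,\dots,L(s)$ with probability at least $\eta$.*

*There is $c=c(d,s,\Lambda,\kappa,\eta)>0$ such that the law $P$ of $Y$ satisfies*
$$\operatorname{KL}(P\,\|\,Q)\ge cm$$
*for every Markov random field $Q$ on $\{0,1,\dots\}^m$ whose graph has maximum degree at most $s$.*

*Proof.* Call a pair *strong* if $|\Sigma_{kl}|\ge\kappa'$, where
$$\kappa'=\frac{\kappa}{\Lambda^2\sqrt{(d+1)(s+1)}}.$$
We claim that each component $C$ of the graph of strong pairs has at least $s+2$ vertices. Otherwise a latent edge joins $C$ to some $b\notin C$. From $\Theta\Sigma=I$ we get
$$\Theta_{bC}\Sigma_{CC}=-\Theta_{bC^c}\Sigma_{C^cC}.$$
The left side has norm at least $\kappa/\Lambda$. Row $b$ of $\Theta$ has norm at most $\Lambda$ and at most $d+1$ nonzero entries. So the right side has norm less than $\Lambda\kappa'\sqrt{(d+1)(s+1)}=\kappa/\Lambda$. This proves the claim.

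Let $N_i$ be the neighborhood of $i$ in the graph of $Q$. By the claim, a path of strong pairs with interior in $N_i$ joins $i$ to some $j(i)\notin N_i\cup\{i\}$.

Apply Section 2.3 to the corresponding coordinates of $Z$, with $T=N_i$ and $j=j(i)$. Let $\Psi$ be the maximum of $|\Delta_B(x,y)|$, where $x,y$ range over the first $L(s)$ cuts and $B$ over the cells with all values below $L(s)$. Since $L(s)\ge2s+1$, Proposition 1 applies to one of these cells. Lemma 3 then gives $\Psi>0$.

The quantity $\Psi$ is continuous in a correlation matrix of order at most $s+2$ and in finitely many cuts. These parameters range over a compact set: the matrix dominates $I/\Lambda$ and contains a strong path, and the cuts divide the line into intervals of Gaussian mass at least $\eta$. The argument for $\Psi>0$ applies throughout this set. Thus $\Psi\ge c_0>0$, with $c_0$ depending only on the five constants. Pinsker's inequality in the maximizing cell gives
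$$I(Y_i;Y_{j(i)}\mid Y_{N_i})\ge2P(B)\big(\Psi/P(B)^2\big)^2\ge2c_0^2.$$

In a uniformly random ordering of the entities, $i$ follows all of $N_i\cup\{j(i)\}$ with probability at least $1/(s+2)$. Fix an ordering in which at least $m/(s+2)$ entities do so, and expand $\operatorname{KL}(P\|Q)$ by the chain rule. All terms are nonnegative.

For each such $i$, the $Q$-conditional law of $Y_i$ given its predecessors depends only on $Y_{N_i}$. Its term is therefore at least the conditional mutual information between $Y_i$ and its predecessors given $Y_{N_i}$. This is at least $2c_0^2$, so we may take $c=2c_0^2/(s+2)$. ∎

Our last theorem describes what the latent network does guarantee. Its proof adapts the covariance estimates of Helffer and Sjöstrand [11] and the exponential weights of Combes and Thomas [3]. The rate is the one found by Demko, Moss and Smith [4] for the entries of $\Theta^{-1}$.

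**Theorem 4.** *Suppose $\lambda I\preceq\Theta\preceq\Lambda I$ with $0<\lambda<\Lambda$, and put*
$$\varrho=\frac{\sqrt\Lambda-\sqrt\lambda}{\sqrt\Lambda+\sqrt\lambda}.$$
*If $i$ and $j$ are at finite latent distance $\delta\ge2$, then for all margins and every $S$ not containing them,*
$$I(Y_i;Y_j\mid Y_S)\le(\Lambda/\lambda)^4\,\delta^2\,\varrho^{2\delta-6}.$$

*Proof.* Other components are independent of $i$ and $j$, so we may assume the latent network is connected. A value of $Y_S$ fixes some latent coordinates. It restricts the remaining coordinates other than $i,j$, indexed by $T$, to a box $B$.

Let $p(x,y)$ be the resulting density of $(Z_i,Z_j)$, and put $u=\Theta_{Ti}$ and $v=\Theta_{Tj}$. Since $\Theta_{ij}=0$,
$$\partial_x\partial_y\log p=\operatorname{Cov}_\nu(u^\top z,v^\top z),\qquad \nu(dz)\propto e^{-z^\top\Theta_{TT}z/2+b^\top z}\,1_B(z)\,dz,$$
for a vector $b$ depending on $x$, $y$ and the fixed coordinates.

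*Weights.* Let $M=\operatorname{diag}(e^{\theta\operatorname{dist}(k,j)})$, with $\theta=(1-1/\delta)\log(1/\varrho)$. Write $\Theta=\Theta_0+\Theta_1$, where $\Theta_0$ keeps the entries between vertices at equal distance from $j$. The entries of $\Theta_1$ join consecutive distances, so $\Theta_0-\Theta_1$ is conjugate to $\Theta$ by a diagonal sign matrix. The symmetric part of $M\Theta M^{-1}$ therefore satisfies
$$\Theta_0+\cosh\theta\,\Theta_1\succeq\gamma I,\qquad \gamma=\frac{\Lambda+\lambda}2-\frac{\Lambda-\lambda}2\cosh\theta.$$
As a function of $\theta$, the number $\gamma$ is concave, equals $\lambda$ at $0$, and vanishes at $\log(1/\varrho)$. Thus $\gamma\ge\lambda/\delta$. The matrix inequality persists on restriction to $T$.

*Covariance.* Replace $1_B$ by $\exp(-n\sum_k\operatorname{dist}(z_k,B_k)^2)$. Run the Langevin diffusions for the linear terms $b$ and $b+\xi v$, $\xi>0$, with the same starting point and the same Brownian motion. Their difference $w$ satisfies
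$$\dot w=-(\Theta_{TT}+H_t)w+\xi v.$$
Here $H_t$ is diagonal and nonnegative, because the penalty is separable and convex. Hence
$$\tfrac12\tfrac{d}{dt}|Mw|^2\le-\gamma|Mw|^2+\xi|Mw||Mv|,$$
and so $|u^\top w|\le\xi\,|M^{-1}u|\,|Mv|/\gamma$ at all times.

By strong convexity, the means of the diffusions converge to their stationary means. Take expectations and let $t\to\infty$. Then divide by $\xi$, let $\xi\to0$, and finally let $n\to\infty$. The vector $v$ is supported at distance $1$ from $j$, and $u$ at distance at least $\delta-1$. We obtain
$$|\partial_x\partial_y\log p|\le\frac{\Lambda^2e^{-\theta(\delta-2)}}{\gamma}\le\frac{\Lambda^2\delta\varrho^{\delta-3}}{\lambda}=:\varepsilon.$$

*Information.* Marginals of log-concave functions are log-concave [19]. So $p$, its marginals and its conditionals are $\lambda$-strongly log-concave. Any such law $\nu'$ on $\mathbb R$ has variance at most $1/\lambda$ and satisfies $\operatorname{KL}(\mu\|\nu')\le(2\lambda)^{-1}E_\mu|(\log d\mu/d\nu')'|^2$ [1]. Consequently,
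$$\operatorname{KL}\big(p(\cdot|x)\,\|\,p(\cdot|x')\big)\le\varepsilon^2(x-x')^2/(2\lambda).$$
Average over independent $x,x'$ drawn from the first marginal of $p$. By convexity of relative entropy, the mutual information under $p$ is at most $\varepsilon^2/\lambda^2$. Data processing and averaging over $Y_S$ complete the proof. ∎

## 3 Synthetic Examples

Three exact examples mark the limits of the theorems.

**Two levels are not enough.** Define the symmetric $4\times4$ matrix $H$ by
$$\tfrac12z^\top Hz=z_1(z_2+z_4)+z_3(z_2-z_4).$$
Then $H^2=2I$. For $0<\rho<1/\sqrt2$, put $\Sigma=I+\rho H$, so that $\Theta=(I-\rho H)/(1-2\rho^2)$. Both networks are the four-cycle. Let $Y_k=1\{Z_k>0\}$.

The maps $z\mapsto(z_1,z_4,-z_3,z_2)$ and $z\mapsto(-z_1,-z_4,z_3,-z_2)$ preserve the law of $Z$. When $Y_2=Y_4$, the first flips $Y_3$ and fixes the other observations. When $Y_2\ne Y_4$, the second flips $Y_1$ and fixes the others. Hence $Y_1\perp\!\!\!\perp Y_3\mid(Y_2,Y_4)$, although two paths join these entities.

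Theorem 1 says that this cancellation disappears when entities 1 and 3 are counts. It does so even though $Z_1$ and $Z_3$ are independent both marginally and given $(Z_2,Z_4)$.

**Analyticity is not enough.** Let $(X_1,X_2,X_3)$ have the analytic density proportional to
$$\frac{(x_1+x_2)\,e^{-x_3(x_1+x_2)}}{1-e^{-(x_1+x_2)}}\qquad\text{on }(1,2)^2\times(0,\infty).$$
Given $\lfloor X_3\rfloor=n$, the density of $(X_1,X_2)$ is proportional to $e^{-nx_1}e^{-nx_2}$. The two variables are thus independent given a count. They are marginally correlated, since both conditional means decrease strictly in $n$. So Theorem 1 does not extend to all analytic latent densities.

**The decay rate is sharp.** Let $\Sigma_{kl}=\varrho^{|k-l|}$. The latent network is a path. One may take $\lambda=(1-\varrho)/(1+\varrho)$ and $\Lambda=1/\lambda$, which give back $\varrho$ in Theorem 4.

Let the two ends be continuous, and let the interior entities be Poisson with means tending to zero. With probability tending to one, all interior counts vanish. By lower semicontinuity, the lower limit of the conditional mutual information between the ends is at least
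$$-\tfrac12\log(1-\varrho^{2\delta})\ge\varrho^{2\delta}/2.$$
The base of the exponential in Theorem 4 cannot be improved.

## 4 Case Studies

**Entity networks.** For counts, Theorem 1 gives, at every point of the evolving dimension,
$$Y_i\perp\!\!\!\perp Y_j\mid Y_{-\{i,j\}}\iff i\text{ and }j\text{ lie in different latent components}.$$
The proposition in Section 2.3 of [22] therefore holds for counts exactly when the latent network is a disjoint union of cliques. All conditional independences are determined by which pairs are *marginally* dependent, and this can be read from co-occurrence alone.

Both possibilities raised in [6] are also settled for counts. Additional dependence occurs between every nonadjacent pair in a latent component. Additional independence never occurs, since the block splitting in Theorem 1 also holds for $Z$.

**Presence and absence.** For binary data, every coordinatewise transformation is affine. The inverse covariance of nondegenerately transformed data thus has the zero pattern of $\operatorname{Cov}(Y)^{-1}$.

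The matrix $\operatorname{Cov}(Y)$ has diagonal entries $q_k(1-q_k)$, entries $q_{kl}-q_kq_l$ on the edges of the correlation network, and zeros elsewhere. If $i$ and $j$ are connected, its $(i,j)$ cofactor is a nonzero polynomial in these quantities. To see this, set all off-diagonal entries outside one connecting path to zero. By Theorem 2, for every $\Sigma$ and almost all thresholds, the graph of the inverse covariance is complete on each component. The latent network remains estimable by inverting the Gaussian probabilities pair by pair, as in [9].

**Count fields and time series.** Suppose a vector of counts satisfies (1) and is also a Markov random field with neighborhoods $N_i$. By Theorem 1, no path in the correlation network starting at $i$ can leave $N_i\cup\{i\}$. The vector therefore splits into independent blocks, each a clique of the field's graph. The same holds for finite margins with at least $L(s)$ cuts, if that graph has maximum degree $s$.

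In particular, consider a latent Gaussian count time series [13] with nondegenerate latent distributions. If it is Markov of order $p$, then its finite segments are Markov random fields on the graph joining times at most $p$ apart. So the series splits into independent blocks of diameter at most $p$. If the latent series is stationary, a nonzero autocorrelation would create an unbounded block, so the observations must be independent. This is a count analogue of Slud's theorem [20], and the block conclusion needs no stationarity.

## 5 Conclusion

We have determined all conditional independences of the nonparanormal model for counts, for all parameter values. They are exactly those implied by marginal independence. The latent network bounds how fast conditional dependence decays, but a missing link inside a component never makes two counts independent given the rest. Two quantitative questions remain open. We do not know whether an absolute number of levels can replace $L(s)$, and our proof gives no explicit value for the constant in Theorem 3.
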